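# Improvement over the Best Policy in Population-Guided Policy Search: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine when a learner in population-guided parallel policy search (P3S) is guaranteed to overtake the best policy that guides it. Jung, Park and Sung proved such a guarantee for the KL penalty under two assumptions. We strengthen their inequality and show that their hypotheses can hold only for discount factors $\gamma<1/2$. We then iterate their exact update, with an $\alpha$-divergence as the penalty. If $1-\alpha\ge \frac{1}{e(1-\gamma)^2}+\frac{12}{1-\gamma}$, the learner dominates the best policy at every state-action pair after finitely many rounds. This holds in every finite MDP and for every penalty weight, and it needs neither assumption. If $1-\alpha\le \frac{1}{e(1-\gamma)^2}-\frac{12}{1-\gamma}$, the guarantee is false. The threshold is therefore asymptotically exact, including the constant $1/e$.

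## 1 Introduction

Sharing the best policy of a population is a simple way to exploit parallelism in reinforcement learning (RL). In P3S (Jung et al., 2020), each non-best learner adds to its actor loss a distance from the best policy, which we call the *guide*. Its critic remains unregularized. The main theorem of that paper states that one exact update with the KL distance produces a policy at least as good as the guide. It assumes that the learner's critic favors the guide at every state, and that the updated policy is far from the guide at every state.

The difficulty is that the learner is pulled toward one policy while its critic evaluates another. Repeating the update within a period may remove this mismatch. It may also sustain it, since the actor and the critic optimize different objectives. We show that the outcome depends on the distance measure.

- We prove an unconditional inequality that contains the theorem of Jung et al., and we show that their hypotheses are contradictory for $\gamma\ge1/2$.
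- For $\alpha$-divergences beyond an explicit threshold, we remove both assumptions for every $\gamma<1$. We identify the limiting improvement gap exactly. The limit also dominates every policy that is at least as close to the guide at each state.
- We construct matching counterexamples. They include the KL distance at every discount factor.

Like the original analysis, ours uses exact evaluation and exact minimization at each state. Our assumption-free guarantee requires several rounds and a distance other than KL. Section 4 shows that neither requirement can be dropped.

## 2 Background and Related Works

**Monotone Policy Improvement** The guarantees of Kakade & Langford (2002) and Schulman et al. (2015), and those for policy mirror descent (Xiao, 2022), regularize toward the policy that the critic evaluates. Jung et al. (2020) treat the case where the two policies differ. Our one-round inequality is an elementary combination of the performance difference lemma with first-order optimality. A related calculation for inexact critics appears in Proposition D.18 of the survey arXiv:2612.11873. Our main contribution is the threshold for the iterated update.

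**Regularizing the Actor Only** If the penalty is also subtracted from the rewards, regularized policy iteration converges (Geist et al., 2019). P3S instead uses what Wu et al. (2019) call policy regularization, which that theory does not cover. Perkins & Precup (2002) prove convergence for soft improvement operators with a sufficiently small Lipschitz constant. Here this corresponds to a large penalty weight, whereas our result holds for every weight. For value iteration, Asadi & Littman (2017) show that Boltzmann backups can misbehave, and they and Miahi et al. (2023) give non-expansive alternatives. Those results concern one-step backups rather than full evaluation.

**$\alpha$-Divergence Penalties** Belousov & Peters (2019) derive $\alpha$-divergence policy updates and observe that they resemble $\varepsilon$-greedy policies as $\alpha\to-\infty$. Policy iteration with $\varepsilon$-greedy improvement is monotone (Sutton & Barto, 2018). We determine how negative $\alpha$ must be for a guarantee to survive.

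**Approximate Policy Iteration** Bertsekas & Tsitsiklis (1996) show that errors in policy iteration can be amplified by order $(1-\gamma)^{-2}$, using a mistake that travels along a chain. Our rate estimate adapts their error analysis, and our ring counterexample borrows the traveling mistake. In our setting no error is injected, so the update itself must sustain the mistake.

## 3 Population-Guided Search with $\alpha$-Divergences

Consider a finite MDP with rewards $r$, transition kernel $P$ and discount factor $\gamma\in(0,1)$, and put $h=1-\gamma$. Write $\langle\pi,Q\rangle(s)=\sum_a\pi(a|s)Q(s,a)$. Let $\operatorname{sp}$ denote the maximum minus the minimum over actions, and let $\mathrm{TV}$ denote total variation distance. Divergences are evaluated state by state, and inequalities between functions are pointwise.

Let $b$ be the guide. For $\alpha\le1$, define $f$ by $f(1)=f'(1)=0$ and $f''(u)=u^{\alpha-2}$. At each state, put
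$$
D_\alpha(\pi\|b)=\sum_a b_af(\pi_a/b_a),\qquad J(\pi,b)=\sum_a(\pi_a-b_a)f'(\pi_a/b_a).
$$
The sums run over the support of $b$, and we set $D_\alpha=\infty$ if $\pi$ leaves this support. Then $D_1(\pi\|b)=\mathrm{KL}(\pi\|b)$ and $D_0(\pi\|b)=\mathrm{KL}(b\|\pi)$. We have $J\ge0$, with equality only at $\pi=b$. For $\alpha=1$, $J=\mathrm{KL}(\pi\|b)+\mathrm{KL}(b\|\pi)$.

For a weight $\beta>0$, the augmented P3S loss is minimized at each state by
$$
F(Q)=\arg\max_\pi\ \{\langle\pi,Q\rangle-\beta D_\alpha(\pi\|b)\}.
$$
A non-best learner starts the period with an arbitrary policy $\pi_0$ and performs the rounds
$$
\pi_{k+1}=F(Q^{\pi_k}),\qquad k=0,1,\dots \tag{1}
$$
Jung et al. analyze $\pi_1$ for $\alpha=1$.

### 3.1 Theoretical Guarantee of Improvement over the Best Policy

Below, $\mathbb E_b$ is the expectation over a trajectory that starts with the given pair $(s,a)$ and then follows $b$.

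**Theorem 1.** *Let the finite MDP, $\gamma$, $\beta$, $b$ and $\pi_0$ be arbitrary.*

*(a) For every $\alpha\le1$ and $k\ge1$,*
$$
Q^{\pi_k}\ge Q^b+\mathbb E_b\sum_{t\ge1}\gamma^t\Gamma_k(s_t),\qquad
\Gamma_k=\beta J(\pi_k,b)-\mathrm{TV}(\pi_k,b)\operatorname{sp}(Q^{\pi_k}-Q^{\pi_{k-1}}).
$$

*(b) Suppose that*
$$
1-\alpha\ \ge\ \frac1{eh^2}+\frac{12}h. \tag{2}
$$
*Then $\pi_k$ converges to a policy $\pi_\infty$ that does not depend on $\pi_0$, and*
$$
Q^{\pi_\infty}=Q^b+G,\qquad G=\beta\,\mathbb E_b\sum_{t\ge1}\gamma^tJ(\pi_\infty,b)(s_t).
$$
*For every $c\in[0,1)$ and all sufficiently large $k$,*
$$
Q^{\pi_k}(s,a)\ \ge\ Q^b(s,a)+c\,G(s,a)\ \ge\ Q^b(s,a)\qquad\forall(s,a). \tag{3}
$$
*Moreover, $Q^{\pi_\infty}\ge Q^\mu$ for every policy $\mu$ with $D_\alpha(\mu\|b)\le D_\alpha(\pi_\infty\|b)$ at all states.*

*(c) The conclusions of (b) also hold if $1-\alpha>2\gamma/h^2$. In that case, for rewards in $[0,1]$,*
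$$
\|Q^{\pi_k}-Q^b-G\|_\infty\le\frac2h\left(\gamma+\frac{2\gamma}{(1-\alpha)h}\right)^k .
$$

The proof is given in Appendix A.

Condition (2) involves only the design parameter $\alpha$ and the discount factor, so it can be enforced before learning starts. Computing the update requires one scalar root per state (Lemma 1).

### 3.2 Comparison to the Earlier Guarantee

Let $\alpha=1$ and $d^*=\max\{\rho\max_s\mathrm{KL}(\pi_1\|\pi_0),\,d\}$. The two assumptions of Jung et al. are
$$
\text{(A1)}\quad\langle b-\pi_0,Q^{\pi_0}\rangle\ge0,\qquad\qquad\text{(A2)}\quad\Delta:=\mathrm{KL}(\pi_1\|b)-d^*\ge0 .
$$
Their proof takes the constants $\rho,d>0$ from their Lemma 5, which chooses them so that
$$
Q^{\pi_1}\le Q^{\pi_0}+\beta d^*. \tag{4}
$$
Their conclusion is $Q^{\pi_1}\ge Q^b+\beta\,\mathbb E_b\sum_{t\ge1}\gamma^t\Delta(s_t)\ge Q^b$.

**Proposition 1.** *Under (A1) and (4), we have $\Gamma_1\ge\beta\Delta+\beta\,\mathrm{KL}(b\|\pi_1)$. If (A2) also holds, then $\gamma<1/2$.*

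The proof is given in Appendix A.4. Thus Theorem 1(a) implies the earlier theorem with a larger gap. Parts (b) and (c) also cover $\gamma\ge1/2$, where the earlier hypotheses cannot be met.

## 4 Sharpness of the Threshold

**Theorem 2.** *Let $\alpha\le1$ and $\gamma\in(0,1)$. In each case below there are a finite MDP, a weight $\beta$, a guide $b$ and a policy $\pi_0$ satisfying (A1) with the stated property.*

*(a) If $1-\alpha\le\dfrac1{eh^2}-\dfrac{12}h$, then $Q^{\pi_k}\ge Q^b$ fails for infinitely many $k$.*

*(b) If $1-\alpha<2\gamma/h$, then $Q^{\pi_k}\ge Q^b$ fails for all sufficiently large $k$, in an MDP with nine states. This covers the KL distance $\alpha=1$ for every $\gamma$.*

The proof is given in Appendix B.

Theorems 1(b) and 2(a) place the critical value of $1-\alpha$ at $(1+O(h))/(eh^2)$ as $\gamma\to1$. Theorems 1(c) and 2(b) place it at $(2+o(1))\gamma$ as $\gamma\to0$. Assuming (A1) changes neither limit.

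The constant has a simple interpretation. Put $p=1/(1-\alpha)$. A unit rise in value at the end of a path of length $T$ can cause a temporary overshoot of about $pT\gamma^T$ at its start. The largest such overshoot is about $p/(eh)$. An oscillation survives when this exceeds the fraction $h$ that discounting removes in each round.

For any $\alpha$, the waiting time in (3) must depend on the MDP. Consider a chain of $n$ states in which one may either stop with reward $\gamma^n/2$ or advance, and only advancing from the last state pays $1$. Let $b$ advance with probability slightly below one, and let $\pi_0$ always stop. As $\beta\to0$, the first $n$ rounds of (1) approach those of policy iteration, which corrects one state per round. Hence, for small $\beta$, dominance fails for all $k\le n-2$.

## 5 Conclusion

We have shown that a guided learner with an exact, unregularized critic overtakes its guide without either of the earlier assumptions, provided that the distance measure lies beyond a threshold. The threshold is determined to first order at both ends of the range of discount factors. Its exact value for fixed $\gamma$ remains open, as does the extension to function approximation.

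## Appendix A. Proof of Theorem 1

We use the following notation.

- $Q_V=r+\gamma PV$ and $P_\pi V=\langle\pi,PV\rangle$.
- $R_\pi=(I-\gamma P_\pi)^{-1}$, a nonnegative matrix with row sums $1/h$.
- $\Phi(V)=V^{F(Q_V)}$ and $V_k=V^{\pi_k}$, so that $V_{k+1}=\Phi(V_k)$.
- $p=1/(1-\alpha)$ when $\alpha<1$.

The performance difference lemma (Kakade & Langford, 2002) states that, for all policies $\pi$ and $\mu$,
$$
V^\pi-V^\mu=R_\mu\langle\pi-\mu,Q^\pi\rangle. \tag{5}
$$
We also have $Q^\pi-Q^\mu=\gamma P(V^\pi-V^\mu)$.

### A.1 A Preliminary Lemma

**Lemma 1.** *Fix a state, restrict the actions to the support of $b$, and let $\pi=F(q)$.*

*(i) $\pi$ is positive and smooth in $q$, and $q_a-\beta f'(\pi_a/b_a)$ does not depend on $a$. In particular, $\langle\pi-b,q\rangle=\beta J(\pi,b)$.*

*(ii) If $\alpha<1$, then*
$$
\pi_a=b_a(\beta p/x_a)^p,\qquad x_a=\lambda(q)-q_a>0,
$$
*where the normalizer $\lambda$ is nondecreasing in each coordinate and satisfies $\lambda(q+c)=\lambda(q)+c$.*

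*(iii) If $\alpha<1$, then $C(q)=\beta D_\alpha(F(q)\|b)$ satisfies $|C(q)-C(q')|\le p\operatorname{sp}(q-q')$.*

*Proof.* The objective is strictly concave and $f'(0+)=-\infty$, so the maximizer is unique and interior. The Lagrange condition and the implicit function theorem give (i).

Substituting $f'(u)=p(1-u^{-1/p})$ gives the formula in (ii). The properties of $\lambda$ follow from $\sum_a\pi_a=1$.

Differentiating the formula gives $d\pi_a=p\pi_a(dq_a-d\lambda)/x_a$. By (i) and $\sum_ad\pi_a=0$,
$$
dC=\langle q,d\pi\rangle=-\langle x,d\pi\rangle=p\,(d\lambda-\langle\pi,dq\rangle).
$$
Both $d\lambda$ and $\langle\pi,dq\rangle$ lie between $\min_adq_a$ and $\max_adq_a$. Integrating along a segment proves (iii). ∎

### A.2 Convergence up to the Threshold

**Proposition 2.** *Under (2), all orbits of $\Phi$ converge to the same fixed point.*

*Proof.* Condition (2) implies $p<1$. The set $\mathcal K$ of value functions of policies is compact, and $\Phi$ is continuous with values in $\mathcal K$. Hence $\mathcal A=\bigcap_k\Phi^k(\mathcal K)$ is nonempty and compact, and it attracts every orbit. It satisfies $\Phi(\mathcal A)=\mathcal A$, since for $V\in\mathcal A$ the sets $\Phi^{-1}(V)\cap\Phi^k(\mathcal K)$ are nested, compact and nonempty.

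Define the lower envelope, the amplitude and the largest one-round drop:
$$
\underline V(s)=\min_{V\in\mathcal A}V(s),\qquad W=\max_{V\in\mathcal A,\,s}(V-\underline V)(s),\qquad \ell=\max_{V\in\mathcal A,\,s}(V-\Phi V)_+(s).
$$
It suffices to prove $W=0$.

**Step 1: a part of the policy common to all of $\mathcal A$.** Fix a state $s$ and set
$$
\underline q=Q_{\underline V}(s,\cdot),\quad \bar x_a=\lambda(\underline q)+W-\underline q_a,\quad \theta_a=b_a(\beta p/\bar x_a)^p,\quad \phi=1-\sum_a\theta_a .
$$
For $V\in\mathcal A$, write $q=Q_V(s,\cdot)$, $\pi=F(q)$ and $x=\lambda(q)-q$. A superscript on $V$ is inherited by $q$, $\pi$ and $x$.

Since $\underline q\le q\le\underline q+W$, Lemma 1(ii) gives $\bar x-2W\le x\le\bar x$. Therefore $\pi\ge\theta$ and $\phi\in[0,1]$. Bernoulli's inequality gives
$$
(y^{-p}-z^{-p})\,y\le p\,z^{-p}(z-y)\qquad(y,z>0). \tag{6}
$$
Taking $y=x_a$ and $z=\bar x_a$, we obtain, for every $V\in\mathcal A$,
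$$
\langle\pi-\theta,x\rangle\le2pW. \tag{7}
$$

**Step 2: the drop in one round.** Fix $V\in\mathcal A$ and choose $V^-\in\mathcal A$ with $V=\Phi V^-$, so that $V=V^{\pi^-}$. Define the following functions of the state:
$$
u=V-\underline V,\qquad m=\langle\theta,q-\underline q\rangle=\gamma\langle\theta,Pu\rangle,\qquad N=\langle\pi^--\pi,q\rangle .
$$
By (5), $V-\Phi V=R_\pi N$. By (6),
$$
N=\langle\pi-\pi^-,x\rangle\le p\langle\pi^-,x^--x\rangle\le2pW. \tag{8}
$$

For a finer bound, split $\pi^-=\theta+(\pi^--\theta)$ in the third expression of (8). Since $x>0$, (7) gives $\langle\pi^--\theta,x^--x\rangle\le2pW$. Since $\underline q\le q^-\le q+\ell$,
$$
x_a^--x_a=\lambda(q^-)-\lambda(q)+q_a-q_a^-\le\ell+q_a-\underline q_a .
$$
Thus $N\le p(m+\ell+2pW)$. With $Z=R_\pi m$, this gives
$$
V-\Phi V\le p\left(Z+\frac{\ell+2pW}h\right). \tag{9}
$$

**Step 3: a Bellman inequality for $u$.** For the state $s$, choose $V'\in\mathcal A$ such that $V^+=\Phi V'$ satisfies $V^+(s)=\underline V(s)$. Then $q^+\ge\underline q$ and $q^+\ge q'-\ell$. Using (7) and $\lambda(q')\ge\max_a\underline q_a$,
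$$
\begin{aligned}
\underline V(s)=\langle\pi',q^+\rangle
&\ge\langle\theta,\underline q\rangle+\langle\pi'-\theta,q'\rangle-\phi\ell\\
&\ge\langle\theta,\underline q\rangle+\phi\lambda(q')-2pW-\phi\ell\\
&\ge\langle\pi,\underline q\rangle-2pW-\phi\ell .
\end{aligned}
$$
Subtract this from $V(s)=\langle\pi,q\rangle+N$ and use (8). At every state,
$$
u\le\gamma P_\pi u+\phi\ell+4pW. \tag{10}
$$
Applying (10) to a pair $V,s$ with $u(s)=W$ yields
$$
(h-4p)W\le\ell. \tag{11}
$$

**Step 4: bounding $Z$.** For integers $t\ge0$, let $\psi(t)=\max_s(Z+tu)(s)$. From $Z=m+\gamma P_\pi Z$ and (10),
$$
\begin{aligned}
Z+tu&\le\gamma\langle\theta,P(Z+(t+1)u)\rangle+\gamma\langle\pi-\theta,P(Z+tu)\rangle+t\phi\ell+4ptW\\
&\le(1-\phi)\,\gamma\psi(t+1)+\phi\,(\gamma\psi(t)+t\ell)+4ptW .
\end{aligned}
$$
A convex combination is at most its larger term. So for each $t$, at least one of the following holds:
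$$
\psi(t)\le\gamma\psi(t+1)+4ptW,\qquad\qquad h\psi(t)\le t(\ell+4pW).
$$
Let $T$ be the first index at which the second holds. Iterating the first up to $T$ gives
$$
\max_sZ=\psi(0)\le\frac{T\gamma^T}h\ell+4pW\left(\sum_{t<T}t\gamma^t+\frac{T\gamma^T}h\right)\le\frac{\ell}{eh^2}+\frac{4pW}{h^2}. \tag{12}
$$
Here we used $T\gamma^T\le Te^{-hT}\le1/(eh)$, and the fact that the bracket is at most $\sum_{t\ge0}t\gamma^t\le h^{-2}$. If no such $T$ exists, the final bound in (12) still holds, because $\gamma^t\psi(t)\to0$.

**Step 5: conclusion.** Bounds (9) and (12) hold for every $V\in\mathcal A$, so
$$
\ell\le p\left[\frac\ell{eh^2}+\frac\ell h+\frac{4/h+2}{h}\,pW\right].
$$
By (2), $h/p-4\ge1/(eh)+8$. Hence (11) gives $(4/h+2)\,pW\le4e\ell$, and
$$
\ell\le p\left[\frac1{eh^2}+\frac{1+4e}h\right]\ell .
$$
Since $1+4e<12$, the coefficient of $\ell$ on the right is less than one. Thus $\ell=0$, and (11) gives $W=0$. ∎

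### A.3 A Geometric Rate

**Proposition 3.** *Let $\alpha<1$ and $\kappa=p\gamma/h$, and suppose $\gamma+2\kappa<1$. Then all orbits of $\Phi$ converge to the same fixed point $V_\infty$. For rewards in $[0,1]$ and $k\ge1$,*
$$
\|V_k-V_\infty\|_\infty\le\tfrac2h(\gamma+2\kappa)^{k-1}.
$$

*Proof.* Brouwer's theorem gives a policy with $\pi_\infty=F(Q^{\pi_\infty})$. Let $V_\infty$ be its value. Put $E_k^\pm=\max_s(\pm(V_k-V_\infty))_+$, $E_k=E_k^++E_k^-$ and $C_k=\beta D_\alpha(\pi_k\|b)$. Lemma 1(iii) gives $|C_{k+1}-C_\infty|\le h\kappa E_k$.

Optimality of $\pi_\infty$ for $Q^{\pi_\infty}$ and (5) give
$$
V_{k+1}-V_\infty=R_{\pi_{k+1}}\langle\pi_{k+1}-\pi_\infty,Q^{\pi_\infty}\rangle\le R_{\pi_{k+1}}(C_{k+1}-C_\infty)\le\kappa E_k .
$$
Hence $E_{k+1}^+\le\kappa E_k$. For $k\ge1$, optimality of $\pi_{k+1}$ for $Q^{\pi_k}$ gives both
$$
V_{k+1}-V_k\ge R_{\pi_{k+1}}(C_{k+1}-C_k)\ge-\kappa(E_k+E_{k-1})
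$$
and
$$
\langle\pi_{k+1},Q^{\pi_k}\rangle\ge\langle\pi_\infty,Q^{\pi_k}\rangle+C_{k+1}-C_\infty\ge V_\infty-\gamma E_k^--h\kappa E_k .
$$
Since $V_{k+1}=\langle\pi_{k+1},Q^{\pi_k}\rangle+\gamma P_{\pi_{k+1}}(V_{k+1}-V_k)$, it follows that
$$
E_{k+1}^-\le\gamma E_k^-+\kappa E_k+\gamma\kappa E_{k-1}.
$$
Put $Y_k=E_k^-+\kappa E_{k-1}$. Then $Y_k\ge E_k$ and $Y_{k+1}\le\gamma Y_k+2\kappa E_k\le(\gamma+2\kappa)Y_k$. For rewards in $[0,1]$, we have $Y_1\le(1+2\kappa)/h\le2/h$. ∎

### A.4 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* By Lemma 1(i),
$$
\langle\pi_k-b,Q^{\pi_k}\rangle=\beta J(\pi_k,b)+\langle\pi_k-b,Q^{\pi_k}-Q^{\pi_{k-1}}\rangle\ge\Gamma_k .
$$
Applying (5) with $\mu=b$, and then $\gamma P$, proves (a).

In cases (b) and (c), Propositions 2 and 3 give $V_k\to V_\infty$, with the rate claimed in (c). By continuity, $\pi_k\to\pi_\infty=F(Q^{\pi_\infty})$. Lemma 1(i) and (5) give
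$$
V_\infty-V^b=\beta R_bJ(\pi_\infty,b)\ge0,
$$
and hence $Q^{\pi_\infty}=Q^b+G$.

For (3), it suffices to show that $V_k-V^b\ge c\,(V_\infty-V^b)$ for large $k$. At a state where $V_\infty>V^b$, this follows from convergence.

Suppose instead that $V_\infty(s)=V^b(s)$. Then $J(\pi_\infty,b)=0$, and so $\pi_\infty=b$, at every state reachable from $s$ under $b$. By Lemma 1(i), $Q^{\pi_\infty}$ is constant on the support of $b$ at each of these states. For $k\ge1$, the policy $\pi_k$ has the same support as $b$. Therefore (5) gives $V_k(s)=V_\infty(s)=V^b(s)$.

Finally, for $\mu$ as in the statement, optimality gives
$$
\langle\pi_\infty-\mu,Q^{\pi_\infty}\rangle\ge\beta\,(D_\alpha(\pi_\infty\|b)-D_\alpha(\mu\|b))\ge0 .
$$
By (5), $Q^{\pi_\infty}\ge Q^\mu$. ∎

*Proof of Proposition 1.* Write $J=J(\pi_1,b)$. By (A1) and Lemma 1(i), $\langle\pi_1-\pi_0,Q^{\pi_0}\rangle\ge\beta J$. Then (5) and (4) give
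$$
0\le\frac{\gamma\beta}h\min_sJ\le Q^{\pi_1}-Q^{\pi_0}\le\beta d^* .
$$
Thus $\Gamma_1\ge\beta J-\beta d^*$, which is the first claim. Under (A2), $\mathrm{KL}(\pi_1\|b)\ge d^*>0$ at every state, so $J>d^*$ at every state. The display then forces $\gamma/h<1$. ∎

## Appendix B. Proof of Theorem 2

Throughout, $\bot$ is an absorbing state with zero reward.

At a state with two actions and guide $(\varepsilon,1-\varepsilon)$, let $\sigma_\varepsilon(z)$ be the probability that $F$ assigns to action 1 when $q_1-q_2=z$. By Lemma 1, it is the inverse of
$$
\sigma\mapsto z=\beta\left[f'\!\left(\frac\sigma\varepsilon\right)-f'\!\left(\frac{1-\sigma}{1-\varepsilon}\right)\right]. \tag{13}
$$
So $\sigma_\varepsilon$ is smooth and strictly increasing, with $\sigma_\varepsilon(0)=\varepsilon$. For $\alpha=1$ it is a logistic function.

For $\alpha<1$, the right side of (13) tends to $\beta p(1-\sigma)^{-1/p}$ as $\varepsilon\to0$, together with its derivative, at each $\sigma\in(0,1)$. Consequently,
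$$
\sigma_\varepsilon(z)\to\big[1-(\beta p/z)^p\big]_+\qquad(z>0). \tag{14}
$$
The convergence is uniform on compact sets, because the functions are monotone and the limit is continuous.

### B.1 From Recurrent Drops to Failure of Improvement

**Lemma 2.** *Suppose that $V_{k-1}(s_0)\to v_+$ and $V_k(s_0)\to v_-<v_+$ along an infinite set $I$ of rounds. Then one can add three states besides $\bot$, with $\pi_0=b$ on them, so that $Q^{\pi_{k+1}}\ge Q^b$ fails for all large $k\in I$. Condition (A1) is preserved.*

*Proof.* Add the following states, which cannot be reached from the old ones.

- At $s_1$, action 1 pays $\Lambda$ and leads to $s_0$. The guide takes it with probability $\varepsilon$.
- At $s_2$, action 1 pays $-c$ and leads to $s_1$. The guide takes it with probability $\eta$.
- At $s_3$, the only action pays $0$ and leads to $s_2$.

At $s_1$ and $s_2$, action 2 pays $0$ and leads to $\bot$. The dynamics on the old states are unchanged, and (A1) holds with equality on the new ones.

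With $z_k=\Lambda+\gamma V_k(s_0)$ and $z_\pm=\Lambda+\gamma v_\pm$, we have
$$
V_{k+1}(s_1)=\sigma_\varepsilon(z_k)z_{k+1},\qquad V_{k+1}(s_2)=\sigma_\eta\big(\gamma V_k(s_1)-c\big)\big(\gamma V_{k+1}(s_1)-c\big),
$$
$$
V^b(s_2)=\eta\big(\gamma\varepsilon(\Lambda+\gamma V^b(s_0))-c\big).
$$
Because of $s_3$, it suffices to obtain $V_{k+1}(s_2)<V^b(s_2)$. In the limits below, first $k\to\infty$ in $I$, and then $\varepsilon\to0$.

If $\alpha<1$, fix $\Lambda$ so that $0<z_-<\beta p<z_+$, and put $t=1-(\beta p/z_+)^p>0$. By (14), $V_k(s_1)\to tz_-$ and $V_{k+1}(s_1)\to0$. With $c=\gamma tz_-/2$ and $\eta=1/2$,
$$
V_{k+1}(s_2)-V^b(s_2)\to-c\,\big(\sigma_{1/2}(c)-\tfrac12\big)<0 .
$$

If $\alpha=1$, choose $\Lambda$ so that $\sigma_\varepsilon(z_-)=1/2$. Then $z_-\to\infty$, while $\sigma_\varepsilon(z_+)=\frac12+2\delta$ for some $\delta\in(0,\frac14)$ independent of $\varepsilon$. Take $c=\gamma z_-(\frac12+\delta)$ and $\eta=\delta$. For large $k\in I$,
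$$
\gamma V_k(s_1)-c=\gamma\delta z_-+O(1),\qquad\gamma V_{k+1}(s_1)-c=-\gamma\delta z_-+O(1).
$$
Hence $(V_{k+1}(s_2)-V^b(s_2))/(\gamma z_-)\to-\delta+\delta(\frac12+\delta)<0$.

In both cases, a sufficiently small fixed $\varepsilon$ works. ∎

### B.2 Proof of Theorem 2(b)

Take two states $s,s'$. At each, action 1 pays $L>0$ and moves to the other state, and action 2 pays $0$ and stays. The guide is $(\varepsilon,1-\varepsilon)$ at both. A policy that takes action 1 with probabilities $y$ at $s$ and $y'$ at $s'$ satisfies
$$
V(s)-V(s')=\frac{L(y-y')}{h+\gamma(y+y')}.
$$
This expression increases in $y$ and decreases in $y'$. So $v_k=V_k(s)-V_k(s')$ obeys $v_{k+1}=-g(v_k)$, where
$$
g(v)=\frac{L\,[\sigma_\varepsilon(L+\gamma v)-\sigma_\varepsilon(L-\gamma v)]}{h+\gamma\,[\sigma_\varepsilon(L+\gamma v)+\sigma_\varepsilon(L-\gamma v)]}
$$
is odd, increasing and bounded.

Fix $t\in(0,1)$ and, for $\varepsilon<t$, choose $L$ with $\sigma_\varepsilon(L)=t$. Then
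$$
g'(0)=\frac{2\gamma L\sigma_\varepsilon'(L)}{h+2\gamma t}.
$$
By (13), as $\varepsilon\to0$ the quantity $L\sigma'_\varepsilon(L)$ tends to $p(1-t)$ if $\alpha<1$, and to $\infty$ if $\alpha=1$. Since $1-\alpha<2\gamma/h$, we can choose $t$ and then $\varepsilon$ so that $g'(0)>1$.

Let $\pi_0=b$, except that at $s'$ it takes action 1 with probability slightly below $\varepsilon$. Then $v_0$ is small and positive. Condition (A1) holds because $q_1-q_2=L+\gamma v_0>0$ at $s'$.

The sequence $|v_k|=g^k(v_0)$ increases to a limit $v^*>0$. The even and odd policies therefore converge to mirror images of each other. So $V_{k-1}(s)-V_k(s)\to v^*$ along odd $k$, and $V_{k-1}(s')-V_k(s')\to v^*$ along even $k$. Applying Lemma 2 at both states gives the required MDP, with nine states. ∎

### B.3 Realizing Ideal Networks

An *ideal network* consists of $\bot$ and finitely many states of two kinds. Their behavior depends on an input $V$ with $V(\bot)=0$.

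- A *switch* has two actions, each with a fixed reward and successor. It takes the action with the larger $Q_V$.
- A *relay* moves to a fixed successor $s'$ and pays $-\tilde p\gamma V(s')$.

Let $\Psi(V)$ be the value function of the resulting Markov reward process.

**Lemma 3.** *Let $\alpha<1$ and $0<\tilde p\le p$. Let $\mathcal C$ be a compact set of inputs on which no switch has a tie. Then there are an MDP on the same states, a guide and a weight $\beta$ for which $\sup_{\mathcal C}\|\Phi-\Psi\|_\infty$ is arbitrarily small.*

*Proof.* It suffices to approximate the expected reward and the transition law at each state, uniformly on $\mathcal C$. We choose $\beta$ large, then $K$ large, and then $\varepsilon$ small. Fix $M>\sup_{\mathcal C}\|V\|_\infty$.

For a relay, use two actions with guide $(\varepsilon,1-\varepsilon)$. Action 2 pays $-pM$ and leads to $s'$. Action 1 pays $\beta p+M-pM$. It leads to $\bot$ with probability $\tilde p/p$, and to $s'$ otherwise. Then $q_1-q_2=\beta p+y$, where $y=M-(\tilde p/p)\gamma V(s')>0$.

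By (14), the probability of action 1 tends to $y/\beta+O(\beta^{-2})$ as $\varepsilon\to0$. Up to $O(1/\beta)$, the state therefore moves to $s'$ and pays $-pM+py=-\tilde p\gamma V(s')$.

For a switch, add a third action that pays $-K$ and leads to $\bot$, and use the guide $(\varepsilon,\varepsilon,1-2\varepsilon)$. Suppose $q_1>q_2$. The difference is bounded away from zero on $\mathcal C$. By Lemma 1(ii), for large $K$,
$$
\pi_2\le\varepsilon\left(\frac{\beta p}{q_1-q_2}\right)^p,\qquad \pi_3\le\left(\frac{\beta p}{q_1+K}\right)^p\le\frac12 .
$$
As $\varepsilon\to0$, we have $\pi_2\to0$, and $\pi_1$ stays bounded away from zero. This forces $\lambda\to q_1$, so $\pi_3\to(\beta p/(q_1+K))^p$.

This limiting value satisfies $\pi_3=O(K^{-p})$ and $K\pi_3=(\beta p)^pK^{1-p}+O(K^{-p})$. Add $(\beta p)^pK^{1-p}$ to all three rewards, which leaves $F$ unchanged. Up to $O(K^{-p})$, the expected reward and the transition law are then those of the preferred ideal action. ∎

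### B.4 Proof of Theorem 2(a)

The case $\alpha=1$ follows from part (b), so let $\alpha<1$. Put $\omega=12eh$. The hypothesis gives $\omega<1$ and $p\ge eh^2/(1-\omega)$. Set
$$
\tilde p=eh^2(1+\omega)\le p,\qquad T=\lfloor1/h\rfloor,\qquad\xi=\tilde pT .
$$
Then
$$
\gamma eh(1+\omega)\le\xi\le\tilde p/h\le2eh=\omega/6,\qquad\gamma^{T+1}\ge\gamma^2/e, \tag{15}
$$
where the last bound uses $\gamma^{1/h-1}\ge1/e$.

**The network.** For a large integer $n$, define the $n$-periodic sequences
$$
w_j=-\gamma^{\,j\bmod n},\qquad w_j^{(t)}=\sum_{m=0}^t\binom tm(-\tilde p)^mw_{j+m},\qquad y_j=w_j^{(T)} .
$$
The states are $\bot$ and the pairs $(i,t)\in\mathbb Z_n\times\{0,\dots,T\}$. For $t\ge1$, the state $(i,t)$ is a relay with successor $(i,t-1)$. The state $(i,0)$ is a switch with two actions:

- *pass* pays $0$ and leads to $(i-1,0)$;
- *exit* pays $-1-\gamma^{T+1}y_{-2}$ and leads to $(i-2,T)$.

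**A periodic orbit.** Put $U_k(i,t)=\gamma^tw^{(t)}_{i-k}$ and $U_k(\bot)=0$. We claim that $\Psi(U_k)=U_{k+1}$.

Under the input $U_k$, the advantage of exit over pass at the switch $(k+j,0)$, for $1\le j\le n$, is
$$
A_j=\gamma^{T+1}(y_{j-2}-y_{-2})-(1-\gamma^j).
$$
We have $|y_j-(w_j-\xi w_{j+1})|\le e^\xi-1-\xi\le\xi^2$ for all $j$.

For $2\le j\le n$, the number $w_{j-2}-\xi w_{j-1}=-\gamma^{j-2}(1-\gamma\xi)$ increases with $j$, and $y_{-2}=y_{n-2}$. Since $h<1/(12e)$,
$$
y_{j-2}-y_{-2}\le2\xi^2\le8e^2h^2<\tfrac{2e}3h<1-\gamma^2 .
$$
Hence $A_j<0$ for these $j$.

For $j=1$, we have $y_{-1}-y_{-2}\ge\xi(1-2\xi)-\gamma^{n-2}$. By (15) and $\gamma^3\ge1-\omega/6$,
$$
\gamma^{T+1}\xi(1-2\xi)\ge h(1+\omega)\gamma^3(1-\omega/3)\ge h(1+\omega)(1-\omega/2)>h .
$$
Hence $A_1>0$ for large $n$. Fix such an $n$.

Thus only the switch $(k+1,0)$ exits. The vector $U_{k+1}$ solves the resulting Bellman equations:

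- at the exiting switch, by the choice of the exit reward;
- at the other switches, because $w_j=\gamma w_{j-1}$ for $j\not\equiv0\pmod n$;
- at the relays, because $w_j^{(t)}=w_j^{(t-1)}-\tilde p\,w_{j+1}^{(t-1)}$.

This proves the claim.

**Stability.** Let $\mathcal B_k$ be the set of inputs within distance $\tau$ of $U_k$ in the maximum norm. Choose $\tau<h/2$ so small that the switches make the same strict choices throughout each $\mathcal B_k$.

On $\mathcal B_k$ the transitions are fixed and the rewards are $\tilde p$-Lipschitz. So $\Psi$ has Lipschitz constant at most $\tilde p/h\le1/6$ there. Lemma 3, applied with accuracy $\tau/3$, gives an MDP such that
$$
\|\Phi(V)-U_{k+1}\|_\infty\le\tau/2\qquad\text{for all }k\text{ and all }V\in\mathcal B_k. \tag{16}
$$

**An initial policy satisfying (A1).** Put $\hat Q=Q_{U_0}-B$ away from $\bot$, and $\hat Q=0$ at $\bot$. For a large constant $B$, the function
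$$
\delta=r+\gamma P\langle b,\hat Q\rangle-\hat Q
$$
is nonnegative, since it vanishes at $\bot$ and is at least $hB-O(1)$ elsewhere.

Add a state $s_*$ with two actions that lead to $\bot$ and pay $0$ and $-H$. The guide always takes the first action, and $\pi_0$ always takes the second. At all other states let $\pi_0=b$, so that (A1) holds. Divert each old transition from $(s,a)$ to $s_*$ with probability $\delta(s,a)/(\gamma H)$.

As $H\to\infty$, the critic $Q^{\pi_0}$ on the old states converges to the Q-function of $b$ for the rewards $r-\delta$, which is $\hat Q$. Therefore $\pi_1\to F(Q_{U_0})$.

For $k\ge1$ we have $V_k(s_*)=0$. On inputs with $V(s_*)=0$, the modified map $\Phi$ converges to the original one, uniformly on the sets $\mathcal B_k$. Hence, for large $H$, (16) gives $V_k\in\mathcal B_k$ on the old states for all $k\ge1$.

**Failure of improvement.** For every positive multiple $k$ of $n$,
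$$
V_{k-1}(0,0)-V_k(0,0)\ge w_1-w_0-2\tau=h-2\tau>0 .
$$
Pass to a subsequence along which both values converge, and apply Lemma 2. ∎
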